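\documentclass[technote,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]

\begin{document}
\title{The Relative Entropy Curves of the Data Augmentation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a positive target and an initial density at finite relative entropy from it, the data augmentation (DA) algorithm is known to converge in relative entropy. We determine exactly which sequences of relative entropies occur under these two assumptions. The first step may make no progress, and a run may reach the target within two steps. Apart from this, the possible sequences are those that decrease to zero with $t$th decrement at least the reciprocal of a tower of exponentials of height $\log_2 t+O(1)$. A single target on a countable space produces all of them.
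\end{abstract}

\section{Background}
The {\it data augmentation} (DA) algorithm of Tanner and Wong \cite{TW} samples from a joint density $\pi(x,y)$ by means of its two conditionals. It redraws $X$ given $Y$, then $Y$ given $X$, and so on. The density $p^{(t)}$ reached after $t$ draws may be compared with $\pi$ in {\it total variation} or in {\it relative entropy},
$$V(p,q)=\int|p-q|,\qquad D(p|q)=\int p\log(p/q),$$
which satisfy Pinsker's inequality $V^2\leq 2D$ (see \cite{Cover}; logarithms are natural unless marked). Yu \cite{Yu} proved that $D(p^{(t)}|\pi)$ decreases to zero whenever $\pi>0$ and $D(p^{(0)}|\pi)<\infty$, and left open the matter of rates.

One can turn this theorem around and ask which decreasing sequences actually arise. If relative entropy is replaced by the chi-square divergence, assumed finite at the start, there is little freedom. The two draws act as orthogonal projections (Liu et al.\ \cite{LWK}, Diaconis et al.\ \cite{DKS}), and by the spectral theorem the divergence at time $t\geq1$ equals $\int\lambda^{t-1}\,{\rm d}\sigma(\lambda)$ for a finite measure $\sigma$ on $[0,1]$. Such a sequence is log-convex. Unless it vanishes at $t=2$, it decays no faster than geometrically.

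Relative entropy obeys the same Pythagorean identity along the algorithm, so a similar answer might be expected. This note shows that the answer is quite different (Theorem \ref{main}). There is no convexity of any kind, and the decay can be much faster than geometric. Yet it cannot be arbitrarily fast, and the limit on its speed is essentially the only constraint.

\section{Main Result}
Let $\pi(x,y)$ be a probability density with respect to a product $\mu\times\nu$ of $\sigma$-finite measures on $\mathcal{X}\times\mathcal{Y}$. From an initial density $p^{(0)}$ the DA algorithm produces
\begin{equation}
\label{def}
p^{(t+1)}(x,y)=\left\{\begin{array}{ll} p^{(t)}_Y(y)\,\pi_{X|Y}(x|y),& t\ {\rm even};\\
p^{(t)}_X(x)\,\pi_{Y|X}(y|x),& t\ {\rm odd}.\end{array}\right.
\end{equation}
Our standing assumptions are
\begin{equation}
\label{hyp}
\pi>0\ \mbox{ on }\mathcal{X}\times\mathcal{Y},\qquad D(p^{(0)}|\pi)<\infty.
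\end{equation}
Under (\ref{hyp}) we call $d_t=D(p^{(t)}|\pi)$, $t\geq0$, an {\it entropy curve}. Yu (\cite{Yu}, Theorem II.1 and Lemmas III.1 and III.3) shows that $d_t\to0$ and that
\begin{align}
D(p^{(t)}|p^{(t+1)})&=d_t-d_{t+1}, && t\geq0,\label{pyth}\\
D(p^{(t)}|p^{(t+n)})&\leq d_t-d_{t+n}, && t\geq1,\ n\geq0.\label{yu}
\end{align}

Define the tower function by $T(0)=1$ and $T(j+1)=e^{T(j)}$. For integers $c\geq0$ and $t\geq1$ put
$$\tau_c(t)=\frac{1}{T(\lceil\log_2t\rceil+c)}.$$
Since $e^x\geq2x$, we have $\tau_{c+1}\leq\tau_c/2$ and $\tau_c(t)\leq1/t$. Call a sequence $(\delta_t)_{t\geq1}$ {\it moderate} if there is a $c$ such that $\delta_t\geq\tau_c(t)$ for all $t\geq1$.

\begin{theorem}
\label{main}
A sequence $d_0,d_1,\ldots$ of nonnegative real numbers is the entropy curve of a DA algorithm satisfying (\ref{hyp}) if and only if $d_0\geq d_1$ and one of the following holds:
\begin{itemize}
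\item[(a)] $d_t=0$ for all $t\geq2$;
\item[(b)] $d_t\to0$, and $(d_t-d_{t+1})_{t\geq1}$ is moderate.
\end{itemize}
Moreover, there is one symmetric positive probability mass function $\pi$ on $\mathbb{N}\times\mathbb{N}$ for which every such sequence is obtained by a suitable choice of $p^{(0)}$.
\end{theorem}

For example, $1/\log(t+2)$, $e^{-t^2}$ and $\exp(-e^t)$ are entropy curves, all for the same target, whereas $1/T(t)$ is not an entropy curve for any target. Every finite, positive, strictly decreasing sequence is the beginning of an entropy curve. The fastest possible convergence is identified up to an additive constant in the height of the tower.

\begin{corollary}
\label{speed}
Under (\ref{hyp}), if $p^{(2)}\neq\pi$, then there is a $c$ such that $D(p^{(t)}|\pi)$ and $V(p^{(t)},\pi)$ are both at least $\tau_c(t)$ for all $t\geq1$. Conversely, for every $c$ there is a DA algorithm satisfying (\ref{hyp}) for which both lie in $(0,\tau_c(t)]$ for all $t\geq1$.
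\end{corollary}

Earlier work exhibits particular kinds of irregular convergence. Alternating projections in Hilbert space can be arbitrarily slow (Bauschke et al.\ \cite{BDH}). The relative entropy of a reversible chain need not be convex in time (Caputo, Dai Pra and Posta \cite{CDP}). Closest to our setting, Caputo, Chen, Gu and Polyanskiy \cite{CCGP} construct reversible kernels $P$ for which $P^{m+1}$ contracts entropy arbitrarily better than $P^m$. We know of no earlier description of the set of entropy curves, nor of a general lower bound under (\ref{hyp}) alone. The form of our question is borrowed from Greenbaum et al.\ \cite{GPS}, who asked it of the GMRES method for linear systems.

Section III proves Theorem \ref{main} and Corollary \ref{speed}. Both directions rest on the fact that doubling the time is worth one exponential. Lemma \ref{back}, which uses (\ref{yu}), shows that it is worth no more, and Lemma \ref{ext} shows that it is worth no less.

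\section{Proof of Theorem \ref{main}}
\subsection{Necessity}
Assume (\ref{hyp}). Write $\pi[g]$ for the mean of $g$ under $\pi$, and $\|g\|=\pi[\,|g|\,]$. Let $E_j$ denote conditional expectation under $\pi$, given $Y$ if $j$ is odd and given $X$ if $j$ is even. With $f_t=p^{(t)}/\pi$, the recursion (\ref{def}) reads $f_t=E_tf_{t-1}$. Put
$$w_t=V(p^{(t)},p^{(t+1)})=\|f_t-E_{t+1}f_t\|\leq2.$$
The first lemma says that if the algorithm still moves at time $t$, then it still moves at time $2t-1$.

\begin{lemma}
\label{back}
If $t\geq1$ and $w_t>0$, then
$$w_{2t-1}\geq\frac1t\exp\left\{-\frac{128(1+d_1)}{w_t^2}\right\}.$$
\end{lemma}

\begin{IEEEproof}
Put $h=f_{2t-1}$ and $\eta=t\,w_{2t-1}$. We may assume $\eta\leq1$.

Let $Z_0,\ldots,Z_t$ be the successive values of $(X,Y)$ when the algorithm is started from $Z_0\sim\pi$, and let $A=E_t\cdots E_1$. For $g\geq0$ we have
$$\mathbb{E}[g(Z_0)|Z_t]=(Ag)(Z_t),\qquad \mathbb{E}[g(Z_t)|Z_0]=(E_1\cdots E_tg)(Z_0).$$
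Because the two projections alternate, $Af_1=f_t$ and $E_1\cdots E_tf_t=f_{2t-1}$. Thus
\begin{equation}
\label{fold}
\mathbb{E}[f_t(Z_t)|Z_0]=h(Z_0).
\end{equation}

The function $E_jh$ takes the same value at $Z_{j-1}$ and $Z_j$, so $\mathbb{E}|h(Z_{j-1})-h(Z_j)|\leq2\|h-E_jh\|$. The right side is $0$ for odd $j$ and $2w_{2t-1}$ for even $j$. Summing over $j$ gives $\mathbb{E}|h(Z_0)-h(Z_t)|\leq\eta$. By conditioning on $Z_t$, and then by the triangle inequality,
\begin{equation}
\label{inv}
\|Ah-h\|\leq\eta,\qquad \mathbb{E}|h(Z_0)-(Ah)(Z_t)|\leq2\eta.
\end{equation}

For $M>e$ let $g=\min(f_1,Mh)$ and $\gamma=\|f_1-g\|=1-\pi[g]$. The function $f_1\log(f_1/h)-f_1+h$ is nonnegative, and is at least $f_1(\log M-1)$ where $f_1>Mh$. Its mean is $D(p^{(1)}|p^{(2t-1)})$, which is at most $d_1$ by (\ref{yu}). Hence
\begin{equation}
\label{trunc}
\gamma\leq d_1/(\log M-1).
\end{equation}

The ratios $r=g/h$ and $s=Ag/Ah$, with $0/0=0$, take values in $[0,M]$. Using (\ref{inv}), then $sAh=Ag\leq f_t$, and then (\ref{fold}), we get
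\begin{align*}
\pi[s^2Ah]=\pi[sAg]&=\mathbb{E}[h(Z_0)\,r(Z_0)\,s(Z_t)]\\
&\leq\mathbb{E}[(Ah)(Z_t)\,r(Z_0)\,s(Z_t)]+2M^2\eta\\
&\leq\mathbb{E}[f_t(Z_t)\,r(Z_0)]+2M^2\eta\\
&=\pi[hr]+2M^2\eta=1-\gamma+2M^2\eta.
\end{align*}
Since $\pi[Ah]=1$ and $\pi[sAh]=1-\gamma$, the Cauchy--Schwarz inequality yields
$$\|Ag-Ah\|^2\leq\pi[(s-1)^2Ah]\leq\gamma+2M^2\eta.$$
Also $\|f_t-Ag\|=\gamma$, so $\|f_t-h\|\leq\gamma+\sqrt{\gamma+2M^2\eta}+\eta$. Therefore
\begin{align*}
w_t&\leq2\|f_t-h\|+\|h-E_{t+1}h\|\\
&\leq2\gamma+2\sqrt{\gamma+2M^2\eta}+3\eta\leq4\sqrt\gamma+4M\sqrt\eta,
\end{align*}
where the last step uses $\gamma,\eta\leq1$ and $2\sqrt2+3/e<4$.

As $w_t>0$ forces $d_1>0$, we may take $\log M=1+64d_1/w_t^2$. Then $4\sqrt\gamma\leq w_t/2$ by (\ref{trunc}), and
$$\eta\geq\frac{w_t^2}{64M^2}=\frac{w_t^2}{64e^2}\exp\left\{-\frac{128d_1}{w_t^2}\right\}.$$
It remains to note that $64e^2x\leq e^{128x}$ for $x=1/w_t^2\geq1/4$.
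\end{IEEEproof}

\begin{proposition}
\label{nec}
If $p^{(2)}\neq\pi$, then $(w_t^2/4)_{t\geq1}$ is moderate.
\end{proposition}

\begin{IEEEproof}
If $w_2=0$, then $f_2$ is fixed by both projections, and $d_2=\lim d_t=0$. So $w_2>0$. Let $t_j=2^j+1$, so that $t_0=2$ and $t_{j+1}=2t_j-1$. By Lemma \ref{back} every $w_{t_j}$ is positive. Put
$$K=128(1+d_1),\qquad y_j=4Kt_j^2/w_{t_j}^2.$$
Then $y_j\geq Kt_j^2\geq512$, and Lemma \ref{back} gives
$$y_{j+1}\leq16Kt_j^4\exp(2K/w_{t_j}^2)\leq y_j^2\,e^{y_j/8}\leq e^{y_j}.$$
If $c$ is chosen with $T(c)\geq y_0$, it follows that $y_j\leq T(j+c)$ for all $j$.

Now fix $t\geq1$. For every $i$ we have $\|E_if_t-f_t\|\leq w_t$, and hence $\|f_i-f_t\|\leq\|f_{i-1}-f_t\|+w_t$. For $i\geq t$ this gives $\|f_i-f_t\|\leq(i-t)w_t$, and so $w_i\leq2iw_t$. Taking $i=t_j$ with $j=\lceil\log_2t\rceil$, we obtain
$$w_t^2/4\geq w_{t_j}^2/(16t_j^2)\geq1/y_j\geq\tau_c(t),$$
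as required.
\end{IEEEproof}

By (\ref{pyth}) and Pinsker's inequality, $d_t-d_{t+1}\geq w_t^2/2$ for all $t\geq0$. Hence every entropy curve has $d_0\geq d_1$. It satisfies (a) if $p^{(2)}=\pi$, and (b) otherwise.

\subsection{Building Blocks}
For the converse we work with reversible chains. A {\it system} $\Sigma=(S,\rho,P,q)$ consists of a finite or countable set $S$, a positive probability mass function (pmf) $\rho$, a transition matrix $P$ reversible with respect to $\rho$, and an initial pmf $q$. With $f=q/\rho$, reversibility gives $qP^t/\rho=P^tf$. Put
$$H_t(\Sigma)=D(qP^t|\rho),\qquad \Delta_t(\Sigma)=H_{t-1}(\Sigma)-H_t(\Sigma),$$
the latter for $t\geq1$ and $H_0<\infty$. By data processing, $\Delta_t\geq0$. The DA algorithm with the symmetric target $\rho(x)P(x,y)$ and with $p^{(0)}_Y=q$ has
\begin{equation}
\label{link}
d_t=H_{t-1}(\Sigma),\qquad t\geq1.
\end{equation}

We need one standard estimate. For pmfs $u,v$ on a finite set and $0\leq\beta\leq1$,
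\begin{equation}
\label{mix}
0\leq(1-\beta)D(u|\rho)+\beta D(v|\rho)-D\big((1-\beta)u+\beta v\,|\,\rho\big)\leq2\sqrt\beta.
\end{equation}
Indeed, the middle expression is the mutual information between a draw from the mixture and the label of its component, and the label has entropy at most $2\sqrt\beta$. If $\min\rho\geq e^{-B}$, then all these divergences lie in $[0,B]$. In that case (\ref{mix}) shows that, for pmfs $u,u'$,
\begin{equation}
\label{cont}
u'\geq(1-\beta)u\quad\Longrightarrow\quad|D(u'|\rho)-D(u|\rho)|\leq\beta B+2\sqrt\beta.
\end{equation}

For an integer $m$ and a real number $L$, say that a finite system has {\it type} $(m,L)$ if
$$L\geq25,\qquad1\leq m\leq L,\qquad\min\rho\geq e^{-L},\qquad\max P^mf\leq1+L^{-5}.$$
A {\it profile} of length $n\geq1$ is a sequence $(a_t)_{t\geq1}$ with $a_t>0$ for $t\leq n$ and $a_t=0$ for $t>n$. We first approximate a profile by letting a small mass slide along a steep path.

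\begin{lemma}
\label{base}
Let $a$ be a profile of length $n$. There is an integer $m=2^k-1\geq n$ and, for every large $L$, a system of type $(m,L)$ on $\{0,\ldots,n\}$, such that as $L\to\infty$ we have $\rho(n)\to1$ and $\Delta_t\to a_t$ for each $t\geq1$.
\end{lemma}

\begin{IEEEproof}
Put $\alpha_i=\sum_{t>i}a_t$, $a_*=\min_{t\leq n}a_t$, $K=L/(2\alpha_0)$ and $\xi=e^{-Ka_*}$. Let $\rho(i)=e^{-K\alpha_i}/Z$. The normalizing constant $Z$ tends to $1$, so $\rho(n)\to1$, and $\min\rho=e^{-L/2}/Z\geq e^{-L}$ for large $L$. For $1\leq i\leq n$ set
$$P(i-1,i)=1-\xi,\qquad P(i,i-1)=(1-\xi)e^{-Ka_i}\leq\xi,$$
and put the rest of each row on the diagonal. This matrix is reversible with respect to $\rho$, and it sends $i$ to $\min(i+1,n)$ with probability at least $1-\xi$. Writing ${\bf 1}_i$ for the point mass at $i$, let
$$q=(1-1/K)\rho+{\bf 1}_0/K.$$

For fixed $t$ we have ${\bf 1}_0P^t\geq(1-t\xi){\bf 1}_{\min(t,n)}$, so (\ref{cont}) gives $D({\bf 1}_0P^t|\rho)=K\alpha_t+o(1)$. By (\ref{mix}) with $\beta=1/K$ we get $H_t\to\alpha_t$, and hence $\Delta_t\to a_t$.

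Since $P^n(i,n)\geq1-n\xi$ for all $i$, the matrix $P^n$ contracts total variation by the factor $n\xi$. Fix an integer $r\geq4\alpha_0/a_*$, so that $\xi^r\leq e^{-2L}$. For any fixed $m=2^k-1\geq rn$ and all large $L$,
$$\max P^mf-1\leq e^L\,V(qP^m,\rho)\leq2e^L(n\xi)^r\leq2n^re^{-L}\leq L^{-5}.$$
Thus the system has type $(m,L)$.
\end{IEEEproof}

The next lemma is the main step. To each state we attach a delay line of length $m$. At its far end we place just the mass that will, on arrival, cancel the error that the original chain has at time $m$.

\begin{lemma}
\label{ext}
Let $\Sigma=(S,\rho,P,q)$ have type $(m,L)$, and put $\theta=L^{-5}$. Identify $S$ with the subset $S\times\{0\}$ of $S'=S\times\{0,\ldots,m\}$. There is a system $\Sigma'=(S',\rho',P',q')$ of type $(2m+1,e^L)$ such that $P'>0$, the first marginal of $\rho'$ is $\rho$,
\begin{equation}
\label{dom}
\rho'(x)\geq(1-\theta)\rho(x),\quad q'(x)\geq(1-\theta)q(x),\quad P'(x,y)\geq(1-\theta)P(x,y)
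\end{equation}
for $x,y\in S$, and
\begin{equation}
\label{pert}
|H_t(\Sigma')-H_t(\Sigma)|\leq1/L,\qquad0\leq t\leq m.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\epsilon=e^{-8L}$, so that $2\epsilon\leq\theta$. Call $\ell$ the level of $(x,\ell)\in S'$, and define a transition matrix $Q$ as follows. With probability $\epsilon$ make a {\it rare} move, from $(x,\ell)$ to $(x,\min(\ell+1,m))$. Otherwise make a {\it common} move: go to $(x,\ell-1)$ if $\ell\geq1$, and to $(y,0)$ with $y\sim P(x,\cdot)$ if $\ell=0$. Then $Q$ is reversible with respect to the pmf
$$\rho'(x,\ell)=\rho(x)\lambda_\ell,\qquad\lambda_\ell=\lambda_0\left(\frac{\epsilon}{1-\epsilon}\right)^\ell,$$
where normalization gives $\lambda_0\geq1-2\epsilon$. So is the positive matrix
$$P'(z,z')=(1-\epsilon)Q(z,z')+\epsilon\rho'(z').$$
The function $g=1+\theta-P^mf$ takes values in $[0,1+\theta]$ and has mean $\theta$ under $\rho$. We can therefore define a pmf supported on levels $0$ and $m$ by
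$$q'(x,0)=\frac{\rho(x)f(x)}{1+\theta},\qquad q'(x,m)=\frac{\rho(x)g(x)}{1+\theta}.$$
The inequalities (\ref{dom}) are immediate, and
$$\min\rho'\geq e^{-L}\epsilon^m/2\geq e^{-9L^2}\geq\exp(-e^L).$$

Let $t\leq m$, and regard $qP^t$ as a pmf on $S'$. By (\ref{dom}),
$$q'P'^t\geq(1-\theta)^{t+1}qP^t\geq(1-2L^{-4})\,qP^t.$$
Also $D(qP^t|\rho')=H_t(\Sigma)-\log\lambda_0$. Applying (\ref{cont}) with $B=9L^2$ bounds the left side of (\ref{pert}) by $18L^{-2}+3L^{-2}+4\epsilon\leq1/L$.

Put $N=2m+1$, which is at most $e^L$, and $f'=q'/\rho'$. It remains to bound $P'^Nf'$. The number $Q^Nf'(x,\ell)$ is the expected value of $f'$ after $N$ moves from $(x,\ell)$. We split it according to the pattern of rare and common moves, which determines the final level. Two patterns are special: the one with no rare move, and the one in which exactly the last $m$ moves are rare. Since $\epsilon^m/\lambda_m=(1-\epsilon)^m/\lambda_0$, their contributions are
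$$\frac{(1-\epsilon)^N}{(1+\theta)\lambda_0}\,P^{N-\ell}f(x)\qquad\mbox{and}\qquad\frac{(1-\epsilon)^N}{(1+\theta)\lambda_0}\,P^{m+1-\ell}g(x).$$
By the choice of $g$ we have $P^{N-\ell}f+P^{m+1-\ell}g=1+\theta$. The two contributions therefore add up to
$$(1-\epsilon)^N/\lambda_0\leq(1-\epsilon)^3/(1-2\epsilon)\leq1.$$

The other patterns that end at level $0$ have total probability at most $N\epsilon$, and $f'\leq2\max f$ on that level.

The other patterns that end at level $m$ contain at least $m+1$ rare moves. To see this, suppose a pattern ends at level $m$ and has at most $m$ rare moves, hence at least $m+1$ common ones. If every common move lowered the level, the final level would be at most $\ell-1<m$. So some common move is made at level $0$. After the last such move the level must climb from $0$ to $m$. This takes all $m$ rare moves and allows no further common move, so the pattern is the second special one. The other patterns that end at level $m$ thus have total probability at most $2^N\epsilon^{m+1}$, and $f'\leq1/\lambda_m\leq2\epsilon^{-m}$ on that level.

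On the remaining levels $f'=0$. Finally, $P'^Nf'$ is a convex combination of $Q^Nf'$ and the constant $1$. Altogether,
\begin{equation}
\label{err}
\max P'^Nf'\leq1+2\epsilon\,(N\max f+2^N).
\end{equation}
As $\max f\leq e^L$ and $N\leq2L+1$, the right side is at most $1+e^{-5L}$.
\end{IEEEproof}

Repeating this step forever makes the approximation in Lemma \ref{base} accurate at all times.

\begin{proposition}
\label{block}
Let $a$ be a profile, $c\geq0$ an integer, and $\zeta>0$. There is a system with $P>0$, $H_0<\infty$ and $H_t\to0$, which has a state $o$ with $\rho(o)\geq1-\zeta$ and satisfies
$$|\Delta_t-a_t|\leq\tau_c(t)\qquad\mbox{for all }t\geq1.$$
\end{proposition}

\begin{IEEEproof}
Take $\Sigma_0$ of type $(m,L)$ from Lemma \ref{base}, where $m=2^k-1$ is fixed and $L$ will be large. Lemma \ref{ext} yields systems $\Sigma_j=(S_j,\rho_j,P_j,q_j)$ of types $(m_j,L_j)$, with $S_0\subset S_1\subset\cdots$ and
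$$m_j=2^{k+j}-1,\qquad L_0=L,\qquad L_{j+1}=e^{L_j}\geq2L_j.$$
Let $S=\bigcup_jS_j$, and extend all pmfs to $S$ by zero. By (\ref{dom}), the pmfs $\rho_j$, $q_j$ and $P_j(x,\cdot)$ form Cauchy sequences in total variation. Denote their limits by $\rho$, $q$ and $P(x,\cdot)$. On $S_j$ we have
$$\rho\geq\kappa_j\rho_j,\quad q\geq\kappa_jq_j,\quad P\geq\kappa_jP_j,\qquad\kappa_j=\prod_{i\geq j}(1-L_i^{-5})\geq1-2L_j^{-5}.$$
Thus $\rho$ and $P$ are positive. Detailed balance passes to the limit, so $\Sigma=(S,\rho,P,q)$ is a system. Moreover
\begin{equation}
\label{lim}
qP^t\geq\kappa_j^{t+1}q_jP_j^t,
\end{equation}
which shows that $q_jP_j^t\to qP^t$ in total variation for each $t$.

By lower semicontinuity of relative entropy and (\ref{pert}),
\begin{equation}
\label{up}
H_t(\Sigma)\leq\liminf_{i\to\infty}H_t(\Sigma_i)\leq H_t(\Sigma_j)+2/L_j,\qquad t\leq m_j.
\end{equation}
In particular $H_0(\Sigma)<\infty$. Since $H_{m_j}(\Sigma_j)\leq\log(1+L_j^{-5})$, we also get $H_{m_j}(\Sigma)\leq3/L_j$, so $H_t(\Sigma)\to0$.

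For a lower bound, compose the projections $S_{j+1}\to S_j$ to obtain a map $S\to S_0$ that fixes $S_0$. It sends each $\rho_j$, and hence $\rho$, to $\rho_0$. For $t\leq m$, by (\ref{lim}), it sends $qP^t$ to a pmf that is at least $(1-4L^{-4})q_0P_0^t$. Data processing and (\ref{cont}) give
\begin{equation}
\label{low}
H_t(\Sigma)\geq H_t(\Sigma_0)-1/L,\qquad t\leq m.
\end{equation}

As $L\to\infty$, (\ref{up}) and (\ref{low}) show that $\Delta_t(\Sigma)\to a_t$ for the finitely many $t\leq m$. For the state $o=n$ of $S_0$ we also have $\rho(o)\geq\kappa_0\rho_0(o)\to1$. So for large $L$ the assertions about $o$ and about $t\leq m$ hold. Require in addition that $L\geq T(k+c+3)$. If $t>m$, then $a_t=0$, and $2^{k+j}\leq t<2^{k+j+1}$ for some $j\geq0$. Hence
$$0\leq\Delta_t(\Sigma)\leq H_{m_j}(\Sigma)\leq\frac{3}{T(k+j+c+3)}\leq\frac{1}{T(k+j+c+1)}\leq\tau_c(t),$$
which completes the proof.
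\end{IEEEproof}

\subsection{Sufficiency}
We pass from approximate to exact curves by running countably many blocks independently.

Enumerate, by $i=1,2,\ldots$, all pairs $(a,c)$ in which $a$ is a profile with rational entries and $c\geq0$ is an integer. For the $i$th pair let $\Sigma^i=(S^i,\rho^i,P^i,q^i)$ and $o^i$ be given by Proposition \ref{block} with $\zeta=2^{-i-1}$. (In this subsection the superscript $i$ is an index.) Put
$$\pi^i(x,y)=\rho^i(x)P^i(x,y),$$
so that $\pi^i(o^i,o^i)\geq1-2^{-i}$. Add one more factor, $\pi^0(x,y)=\rho^0(x)\rho^0(y)$, where $\rho^0(x)=2^{-x}$ on $S^0=\{1,2,\ldots\}$.

Let $S$ be the set of sequences in $\prod_{i\geq0}S^i$ whose $i$th term is $o^i$ for all large $i$. This set is countably infinite, and may be identified with $\mathbb{N}$. By the Borel--Cantelli lemma the product measure
$$\pi=\bigotimes_{i\geq0}\pi^i$$
is carried by $S\times S$. It is symmetric. It gives positive mass to every point of $S\times S$, because each $\pi^i$ is positive and $\prod_{i\geq1}(1-2^{-i})>0$. This is the target of Theorem \ref{main}.

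\begin{lemma}
\label{greedy}
For every moderate sequence $\delta$ there is a set $I\subset\{1,2,\ldots\}$ such that $\sum_{i\in I}\Delta_t(\Sigma^i)=\delta_t$ for all $t\geq1$.
\end{lemma}

\begin{IEEEproof}
We select one index at each stage $n=1,2,\ldots$, maintaining a moderate remainder $r$, initially equal to $\delta$. At stage $n$ choose a rational profile $a$ of length $n$ with $r_t/2\leq a_t\leq2r_t/3$ for $t\leq n$, and choose $c$ with $\tau_c(t)\leq r_t/6$ for all $t$. Let $i$ be the index of $(a,c)$. It was not selected before, since the earlier profiles were shorter. By Proposition \ref{block},
$$0\leq\Delta_t(\Sigma^i)\leq5r_t/6\quad(t\geq1),\qquad\Delta_t(\Sigma^i)\geq r_t/3\quad(t\leq n).$$
Put $i$ in $I$ and subtract $\Delta_t(\Sigma^i)$ from $r_t$ for each $t$. The new remainder is at least $\tau_c$, so it is moderate. For fixed $t$, every stage $n\geq t$ multiplies $r_t$ by at most $2/3$. Hence $r_t$ tends to zero as the stages proceed.
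\end{IEEEproof}

Now let $(d_t)$ satisfy the conditions of Theorem \ref{main}. If factor $0$ is started from $u(x)v(y)$, its entropy curve is
$$D(u|\rho^0)+D(v|\rho^0),\quad D(v|\rho^0),\quad0,\quad0,\quad\ldots$$
Mixtures of $\rho^0$ with a point mass attain every value of $D(\cdot|\rho^0)$ in $[0,\infty)$. Choose $u$ with $D(u|\rho^0)=d_0-d_1$. In case (a), choose $v$ with $D(v|\rho^0)=d_1$ and let $I$ be empty. In case (b), let $v=\rho^0$ and take $I$ from Lemma \ref{greedy} with $\delta_t=d_t-d_{t+1}$. In that case, since $H_s(\Sigma^i)$ and $d_s$ tend to zero,
\begin{equation}
\label{sum}
\sum_{i\in I}H_{t-1}(\Sigma^i)=\sum_{s\geq t}\sum_{i\in I}\Delta_s(\Sigma^i)=d_t,\qquad t\geq1.
\end{equation}

Let $p^{(0)}$ be the product measure whose factors are $u(x)v(y)$ for $i=0$, $q^i(y)P^i(y,x)$ for $i\in I$, and $\pi^i$ otherwise. Relative entropy is additive over countable products, so $D(p^{(0)}|\pi)=d_0<\infty$. In particular $p^{(0)}$ is carried by $S\times S$. The conditionals of $\pi$ are the products of those of the $\pi^i$, so the algorithm acts on each factor separately. Additivity, together with (\ref{link}) and (\ref{sum}) in case (b), gives $D(p^{(t)}|\pi)=d_t$ for all $t$. This proves Theorem \ref{main}.

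\begin{IEEEproof}[Proof of Corollary \ref{speed}]
We have $d_t\geq w_t^2/2$. Since $V(p^{(t)},\pi)$ is nonincreasing, we also have $V(p^{(t)},\pi)\geq w_t/2\geq w_t^2/4$. The first assertion now follows from Proposition \ref{nec}.

For the second, let $d_t=\tau_c(t)^2/(2t)$ for $t\geq1$, and $d_0=d_1$. Because $\tau_c$ is nonincreasing and $4x^4\leq\exp(e^x)$ for $x\geq1$,
$$d_t-d_{t+1}\geq\tau_c(t)^2/(4t^2)\geq\tau_c(t)^4/4\geq\tau_{c+2}(t),\qquad t\geq1.$$
So $(d_t)$ is an entropy curve, and Pinsker's inequality gives $V(p^{(t)},\pi)\leq\tau_c(t)$.
\end{IEEEproof}

\section{Remarks}
The tower is tied to the assumption $D(p^{(0)}|\pi)<\infty$, which enters Lemma \ref{back} through the logarithm in (\ref{trunc}). Without that assumption the total variation bound of Corollary \ref{speed} has no substitute.

\begin{proposition}
For every positive sequence $(\eta_t)$ there are a positive target on a countable space and an initial pmf, possibly of infinite relative entropy, such that $0<V(p^{(t)},\pi)\leq\eta_t$ for all large $t$.
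\end{proposition}

\begin{IEEEproof}
In Lemma \ref{ext}, the derivations of (\ref{dom}) and (\ref{err}) use only $\max P^mf\leq1+\theta$ and $0<2\epsilon\leq\theta\leq1/2$. By decreasing $\epsilon$ we can bring the right side of (\ref{err}) as close to $1$ as we wish. Hence the construction in Proposition \ref{block} can be carried out with $L_j^{-5}$ replaced by any positive numbers $\theta_j$ such that $\theta_0=L^{-5}$ and $\theta_{j+1}\leq\theta_j/2$. This gives up (\ref{up}), but (\ref{lim}) and (\ref{low}) remain valid, with $\kappa_j\geq1-2\theta_j$. For $t\geq m_j$,
\begin{align*}
V(p^{(t+1)},\pi)=V(qP^t,\rho)&\leq V(qP^{m_j},q_jP_j^{m_j})+V(q_jP_j^{m_j},\rho_j)+V(\rho_j,\rho)\\
&\leq4(m_j+1)\theta_j+2\theta_j+4\theta_j.
\end{align*}
The $m_j$ do not depend on the $\theta_j$, so a suitable choice of $\theta_1,\theta_2,\ldots$ gives the upper bound.

Start from the profile $(1,1,0,\ldots)$ with $L$ large. Then $H_1(\Sigma)>0$ by (\ref{low}), so $Pf\neq1$. If $P^{2t}f=1$, then $\sum\rho\,(P^tf)^2=\sum\rho f\,P^{2t}f=1$ by reversibility, all terms being nonnegative, and so $P^tf=1$. It follows that $P^tf\neq1$ when $t$ is a power of two, and therefore for all $t$.
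\end{IEEEproof}

Because the target in Theorem \ref{main} is symmetric, (\ref{link}) also settles the corresponding question for reversible Markov chains with positive transition densities and a stationary probability law $\rho$. A sequence $(H_t)_{t\geq0}$ of nonnegative real numbers equals $D(qP^t|\rho)$ for such a chain if and only if either $H_t=0$ for all $t\geq1$, or $H_t\to0$ and $(H_{t-1}-H_t)_{t\geq1}$ is moderate.

Several ingredients have precedents. Lemma \ref{back} is a truncated form of the identity $\langle Af,Af\rangle=\langle f,A^*Af\rangle$, which gives log-convexity in Hilbert space; compare the lower bounds and backward uniqueness theorems of Agmon and Nirenberg \cite{AN}. Here the truncation is relative to a later iterate rather than to $\pi$, and Yu's inequality (\ref{yu}) is what controls it. This choice is what yields a bound on the decrements. Birth--death chains, as in Lemma \ref{base}, are used to delay entropy contraction in \cite{CCGP}. Bradley \cite{Br} assembles countable reversible chains from independent building blocks in his study of mixing coefficients. To our knowledge Lemmas \ref{back} and \ref{ext} are new.

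We have not determined the fastest convergence possible under a finite R\'enyi divergence of order strictly between $1$ and $2$, an assumption that lies between finite relative entropy and finite chi-square divergence. Nor do we treat Gibbs samplers with three or more components, for which (\ref{fold}) is not available.

\end{document}
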